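\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\numberwithin{equation}{section}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Perturbed Pure Equilibria of Partially Anonymous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anonymous games with $n$ players and a fixed number of actions are known to have $\mathcal O(n^{-1/3})$-Nash equilibria in perturbed pure strategies. We study the best possible error when payoffs are invariant only under a group $G$ of permutations of the players, and the perturbation rate may depend on $G$ but not on the game. If $G$ permutes $m$ teams of $t$ players, the error is $\Theta(m^{-1/(t+2)})$, uniformly in $t$. No other kind of symmetry helps: for every $G$, the best partition of the players into such systems of teams gives a lower bound up to an absolute constant, and an upper bound up to a factor $\mathcal O((\log n)^{1/3})$. Both bounds are attained. In particular, the exponent $1/3$ is optimal for anonymous games, the error is $\Omega(n^{-1/4})$ unless $G$ contains a 3-cycle, and it is always $\Omega(|G|^{-1/n})$.
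\end{abstract}

\section{Introduction}
A game is anonymous if no reshuffling of the opponents' actions changes a player's payoff. Peretz, Schreiber and Schulte-Geers~\cite{pss} showed that this symmetry yields approximate equilibria that are almost pure. If each of $n$ players trembles to a uniformly random action with a suitable small probability $\delta$, then some profile of intended actions is an $\mathcal O(kn^{-1/3})$-Nash equilibrium, where $k$ is the number of actions. We determine how far the conclusion can be strengthened, and how far the hypothesis can be weakened, when $k$ is fixed (see Theorems~\ref{thm:lower}--\ref{thm:order}).

Consider a town of $m$ couples in which everyone decides whether to go to a dance. A person cares about her own decision and about three numbers: the couples who come together, those who send only the first partner, and those who send only the second. Couples are interchangeable in this game, but individuals are not. Suppose that Ann's partner intends to go and all other couples intend to stay home. Ann's decision is then reflected in the number of complete couples at the dance. Another couple obscures that number only if both partners tremble, so Ann's influence is about $(m\delta^2)^{-1/2}$. Trembling itself costs about $\delta$. Balancing the two suggests an error of $m^{-1/4}$, and the same calculation for teams of size $t$ suggests $m^{-1/(t+2)}$.

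Teams are only one way to relax anonymity. The players might sit on a circle, occupy the leaves of a hierarchy, or control the links of a network whose value depends only on its isomorphism class. Each of these is described by a group $G$ of permutations of the players, and one could hope that a well chosen group does better than teams.

Our main result is that none does. If all games with symmetry $G$ have $\epsilon$-equilibria in $\delta$-perturbed pure strategies, and $\epsilon$ is below an absolute constant, then the players can be partitioned into systems of interchangeable teams, each with $m^{-1/(t+2)}=\mathcal O(\epsilon)$. The constant does not depend on $n$, so the statement has content even for a fixed $\epsilon$ and an arbitrarily large population. Conversely, such a partition guarantees an equilibrium with the suggested error, up to a factor $\mathcal O((\log n)^{1/3})$. This factor is absent when the number of systems is bounded, and an example shows that it cannot be removed in general.

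The lower bound has two parts. We first show that whenever one player has a noticeable influence on some $G$-invariant statistic, there is a game without a good equilibrium. We then construct a profile from which an observer, who sees the realised actions only up to $G$, can locate a given player. The observer descends through a chain of subgroups of unbounded length, and each step needs its own marking of the players. The difficulty is to superimpose all of these markings without losing anything at each step. The descent can be stopped only by a system of small teams.

Perturbed pure strategies were used algorithmically by Goldberg and Turchetta~\cite{gt}, who obtained an error of $\mathcal O(n^{-1/4})$ for two actions, and by Cheng et al.~\cite{cds}, who obtained $\tilde{\mathcal O}(k^{11/3}n^{-1/3})$. These papers and~\cite{pss} assume full anonymity and rely on pure equilibria of Lipschitz anonymous games~\cite{dp,as}. We know of no published lower bound on the error. Weaker notions of symmetry have been studied for games by Ham~\cite{ham} and for voting rules by Bartholdi et al.~\cite{bhjty}. The closest work to our descent is that of Duyan, Hal\'asi and Mar\'oti~\cite{dhm}. They determine, up to a constant factor, how many colours are needed to break all symmetries of a transitive group in the absence of noise, and their linking factor plays the part of our team size. The use of random colourings against primitive groups goes back to Cameron, Neumann and Saxl~\cite{cns}. Other borrowed ideas are credited where they appear.

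\section{Definitions and results}
Throughout, $n,k\geq2$ and logarithms are natural.

\subsection{Partially anonymous games}
A game assigns a payoff $g_i(a)\in[0,1]$ to every player $i\in[n]$ at every profile $a\in[k]^n$. A permutation $\sigma$ of the players acts on profiles by $(\sigma a)_{\sigma(i)}=a_i$. Given a group $G\leq\Sym(n)$, the game is \emph{$G$-anonymous} if $g_i(a)=g_i(b)$ whenever $a_i=b_i$ and $b=\sigma a$ for some $\sigma\in G$. Thus a payoff depends on the player's own action and on the $G$-orbit of the profile. Different players may have different payoff functions. Anonymous games are the case $G=\Sym(n)$.

\subsection{Perturbed pure equilibria}
Let $a\in[k]^n$ and $0<\delta<1$. In the mixed profile $a^\delta$, player $i$ \emph{intends} $a_i$, and with probability $\delta$, independently of the others, she \emph{trembles} and plays a uniformly random action. The profile is an $\epsilon$-Nash equilibrium if no unilateral deviation gains more than $\epsilon$.

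Call $(\epsilon,\delta)$ \emph{feasible} if every $G$-anonymous $k$-action game has an $\epsilon$-Nash equilibrium of the form $a^\delta$. The quantity that we study is
\[
\epsilon(G,k)=\inf\{\epsilon:(\epsilon,\delta)\text{ is feasible for some }\delta\}.
\]
As in~\cite{pss}, one rate $\delta$ serves all the players and all the games in the class. The result of~\cite{pss} reads $\epsilon(\Sym(n),k)=\mathcal O(kn^{-1/3})$.

\subsection{Crowds}
Let $m\geq3$ and $t\geq1$. An \emph{$(m,t)$-crowd} of $G$ is a set of $mt$ players, arranged in an $m\times t$ array, with the following property. For every even permutation of the rows, $G$ contains the permutation that moves the rows accordingly, preserves each column, and fixes every player outside the array. The rows are called \emph{teams} and the columns \emph{roles}. Define
\[
\kappa(G)=\min\ \max_c\ m_c^{-1/(t_c+2)},
\]
where the minimum is over the partitions of $[n]$ into crowds, and $(m_c,t_c)$ are the parameters of the crowds in the partition. If there is no such partition, let $\kappa(G)=1$.

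\subsection{Our results}
The main result is a lower bound for every group.
\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $n$, $k$ and $G\leq\Sym(n)$,
\[
\epsilon(G,k)\geq c\,\kappa(G).
\]
\end{thm}
For example, a crowd with $t=1$ supplies a 3-cycle. So if $G$ contains no 3-cycle, then $\epsilon(G,k)\geq cn^{-1/4}$.

The next theorem is a converse.
\begin{thm}\label{thm:upper}
Suppose that $[n]$ is partitioned into $s$ crowds of $G$ with parameters $(m_c,t_c)$, and let $\ell=\min\{s,\log(nk)\}$. Then
\[
\epsilon(G,k)\leq 11\max_c\left(\frac{k^{3t_c}\,\ell}{m_c}\right)^{1/(t_c+2)}.
\]
Consequently, $\epsilon(G,k)\leq 11k^3(\log(nk))^{1/3}\kappa(G)$ for every $G$.
\end{thm}
For $G=\Sym(n)$ the first inequality recovers the bound of~\cite{pss}. We do not claim that the dependence on $k$ is optimal. For fixed $k$, both theorems are attained.
\begin{thm}\label{thm:tight}
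There is an absolute constant $c>0$ such that the following hold for all $m\geq3$ and $k\geq2$.
\begin{enumerate}
\item[(a)] If $n=mt$ and $G\cong\Sym(m)$ permutes the rows of an $m\times t$ array, then
\[
c\,m^{-1/(t+2)}\leq\epsilon(G,k)\leq11k^3m^{-1/(t+2)}.
\]
\item[(b)] If $n=m^2$ and $G=\Sym(m)^m$ acts independently on $m$ sets of $m$ players, then $\epsilon(G,k)\geq c\,(\log n)^{1/3}\kappa(G)$.
\end{enumerate}
\end{thm}

The last theorem counts the symmetries that a given error requires.
\begin{thm}\label{thm:order}
There are absolute constants $c,C>0$ such that $\epsilon(G,k)\geq c\,|G|^{-1/n}$ for every $G\leq\Sym(n)$. Conversely, if $2\leq r\leq e^{\sqrt{\log n}}$, then some $G\leq\Sym(n)$ has $|G|\leq r^n$ and $\epsilon(G,k)\leq Ck^3/r$.
\end{thm}
So a vanishing error requires superexponentially many symmetries, and for fixed $k$ any superexponential number suffices for a suitable group. The error is bounded away from zero for the circle and for the network of the introduction. By~\eqref{eq:maroti} below, the same holds for all primitive groups other than $\Alt(n)$ and $\Sym(n)$.

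\section{Preliminaries}
\subsection{Permutation groups}
We use standard facts from~\cite{dm}. A \emph{block} of a group is a nonempty subset of an orbit whose translates are pairwise equal or disjoint. A transitive group is \emph{primitive} if its only blocks are the singletons and the whole set. A subgroup of $\Sym(d)$ is \emph{giant} if it contains $\Alt(d)$. Mar\'oti~\cite[Corollary 1.1]{maroti} proved that a primitive group $\Gamma\leq\Sym(d)$ that is not giant satisfies
\begin{equation}\label{eq:maroti}
|\Gamma|<50\,d^{\sqrt d}.
\end{equation}

\begin{lem}\label{lem:support}
Let $\Gamma\leq\Sym(d)$ be primitive and not giant, where $d$ exceeds an absolute constant. Every non-identity element moves at least $d^{0.49}$ points, and at most $2\exp(4sd^{-0.49}\log d)$ elements move exactly $s$ points.
\end{lem}
\begin{proof}
A base is a set whose pointwise stabiliser is trivial. By fixing points one at a time, each time at least halving the group, we find a base of size $\beta\leq\log_2|\Gamma|\leq d^{0.51}$. Its translates are bases too. If an element moves $s>0$ points, a uniformly random translate contains $\beta s/d$ of them on average, and always at least one. Hence $s\geq d/\beta$.

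By Markov's inequality and averaging, there is a base in which at least half of the elements that move $s$ points move at most $2\beta s/d$ points. Each such element is determined by these points and their images, so there are at most $d^{4\beta s/d}$ of them.
\end{proof}

Let $H\leq\Sym(n)$, and let $\varphi\colon H\to\Sym(m)$ be a homomorphism with transitive image. We need two ways in which $\varphi$ can be visible in the action on the players.
\begin{itemize}
\item A \emph{fibration} is a nonempty set of players, partitioned into \emph{fibres} $T_1,\ldots,T_m$, such that $hT_r=T_{\varphi(h)r}$ for all $h\in H$ and $r\in[m]$. The fibres have equal sizes.
\item A \emph{frame} is a block $\Delta$ of $H$, partitioned into $d\geq m$ \emph{cells}, with three properties. The setwise stabiliser $H_\Delta$ permutes the cells as a primitive group $\Gamma$ that is not giant; the restriction of $\varphi$ to $H_\Delta$ factors through $\Gamma$; and $\varphi(H_\Delta)$ is transitive.
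\end{itemize}
The next lemma is in the spirit of Babai's analysis of giant representations~\cite{babai}. Its last step is the classical commutator argument of Jordan and Bochert.

\begin{lem}\label{lem:giant}
Suppose that $m\geq7$, that $\varphi(H)$ is giant, and that there is a fibration but no frame. Then some fibration $X$ contains all fibrations. If its fibres have size $t$ and $m\geq4t+3$, then $X$ is an $(m,t)$-crowd whose teams are the fibres.
\end{lem}
\begin{proof}
In a group with giant image, the image of a normal subgroup is trivial or giant. If two normal subgroups have giant images, so does their intersection, because it contains their commutator and $\Alt(m)$ is perfect.

Call an $H$-orbit \emph{linked} if its pointwise stabiliser has trivial image. Every fibration is a union of linked orbits. We show that every linked orbit $O$ is a fibration, and then take $X$ to be the union of the linked orbits.

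Take a maximal chain of $H$-invariant partitions of $O$, from $\{O\}$ to the singletons. Consider the kernels of the actions on these partitions. Let $K$ be the last kernel with giant image, and call the parts of the next partition cells. For each part $\Delta$ of the partition of $K$, let $K^\Delta\trianglelefteq K$ be the subgroup that stabilises all the cells in $\Delta$. The intersection of these subgroups has trivial image, so one of them has trivial image. Fix that $\Delta$.

Let $J$ be the kernel of $H_\Delta$ on the cells in $\Delta$. Both $J$ and $K$ are normal in $H_\Delta$, and $J\cap K=K^\Delta$, so $J$ has trivial image. Thus $\varphi|_{H_\Delta}$, whose image is giant, factors through $\Gamma=H_\Delta/J$. This group is primitive by the maximality of the chain, and its degree is at least $m$. Since there is no frame, $\Gamma$ is giant. Its degree is then $m$, and the map $\Gamma\to\varphi(H_\Delta)$ is an isomorphism induced by a bijection between the cells and $[m]$. For $x\in\Delta$, the group $\varphi(H_x)$ therefore fixes some $r\in[m]$. The map $hx\mapsto\varphi(h)r$ makes $O$ a fibration.

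Now suppose that $m\geq4t+3$. The pointwise stabiliser $H^*$ of the complement of $X$ has giant image, being an intersection of normal subgroups with giant images. Choose a prime $q$ with $t+1<q\leq2t+2$. Given a $q$-cycle in $\Alt(m)$, raise a preimage in $H^*$ to a power that is $0$ modulo $t!$ and $1$ modulo $q$. The result is a \emph{lift} of the cycle whose support is exactly the union of the $q$ fibres involved.

Suppose that the supports of two permutations $\pi,\rho$ meet exactly in $T_1$, and both move $T_1$ off itself. Let $\iota$ be the product of the transpositions $(x\ \pi x)$ over $x\in T_1$. Then $\pi\rho\pi^{-1}=\iota\rho\iota$, so
\[
\pi\rho\pi^{-1}\rho^{-1}=\prod_{x\in T_1}(x\ \pi x)(\rho x\ \pi x),
\]
which is a product of disjoint 3-cycles. Applying this to lifts of two $q$-cycles that share only the point 1, we obtain $\rho\in H^*$ of order 3 that maps $T_1\to T_2\to T_3$ and fixes all other players. For $r\geq4$, let $\pi_r$ lift a $q$-cycle that sends 1 to $r$ and avoids 2 and 3. Arrange $X$ in the columns $(x,\rho x,\rho^2x,\pi_4x,\ldots,\pi_mx)$, where $x\in T_1$. Then $\rho$ and its commutators with the $\pi_r$ realise 3-cycles of the rows $\{1,2,r\}$ for all $r\geq3$. These generate $\Alt(m)$.
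\end{proof}

\subsection{Two probabilistic inequalities}
Write $d_{TV}$ for the total variation distance.
\begin{lem}\label{lem:anti}
Let $Z$ be integer valued with variance at most $v$, and let $I,I'$ be Bernoulli variables independent of $Z$. Then
\[
d_{TV}(Z+I,Z+I')\geq\frac{|E[I]-E[I']|}{7\max\{1,\sqrt v\}}.
\]
\end{lem}
\begin{proof}
We have $P(Z+I>z)=P(Z>z)+E[I]P(Z=z)$. By Chebyshev's inequality, at most $4\sqrt v+1$ integers carry probability at least $3/4$. Take $z$ to be the most likely of them.
\end{proof}

The Hellinger distance is given by $d_H(\mu,\nu)^2=\sum(\sqrt\mu-\sqrt\nu)^2$. It is a metric, its square is jointly convex and subadditive over products, and
\begin{equation}\label{eq:hellinger}
d_{TV}(\mu,\nu)^2\leq d_H(\mu,\nu)^2\leq\sum\frac{(\mu-\nu)^2}{\mu+\nu}\leq2d_H(\mu,\nu)^2.
\end{equation}
The next lemma combines a known strong data processing inequality~\cite{ag,op} with Marton's argument~\cite{marton}. We include the proof.

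\begin{lem}\label{lem:conc}
Let $A_1,\ldots,A_s$ be independent. Given $A$, let $\omega_1,\ldots,\omega_s$ be independent, with the law of $\omega_c$ depending only on $A_c$. Suppose that all the variables take finitely many values and that, for each $c$, any two possible laws of $\omega_c$ satisfy $d_H^2\leq\eta$. If $0\leq f\leq1$ and $F(A)=E[f(\omega)\mid A]$, then for $u>0$,
\[
P(|F-E[F]|>u)\leq2e^{-u^2/\eta}.
\]
\end{lem}
\begin{proof}
Let $W$ be the transition matrix from $A_c$ to $\omega_c$. By~\eqref{eq:hellinger} and the Cauchy--Schwarz inequality, every function $h$ satisfies
\[
(Wh(a)-Wh(b))^2\leq2\eta\,\big(W(h^2)(a)+W(h^2)(b)\big).
\]
Hence $\Var_\mu(Wh)\leq2\eta E_{\mu W}[h^2]$ for every input law $\mu$. For a signed measure $v$ of total mass zero, the choice $h=vW/\mu W$ gives
\[
\sum\frac{(vW)^2}{\mu W}\leq2\eta\sum\frac{v^2}{\mu}.
\]
The relative entropy satisfies $\KL(\pi+v\,\|\,\pi)=\int_0^1(1-z)\sum v^2/(\pi+zv)\,dz$. So $W$ multiplies relative entropy by at most $2\eta$.

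Let $\pi=\prod_c\pi_c$ be the law of $A$, and let $\nu$ be another law on its support. By the chain rule and convexity, the relative entropy between the two resulting laws of $\omega$ is at most
\[
2\eta\sum_cE_\nu\KL\big(\nu(A_c\mid\omega_{<c})\,\|\,\pi_c\big)
\leq2\eta\sum_cE_\nu\KL\big(\nu(A_c\mid A_{<c})\,\|\,\pi_c\big),
\]
and the right-hand side equals $2\eta\KL(\nu\|\pi)$. Let $\nu$ be $\pi$ conditioned on $F>E[F]+u$. Pinsker's inequality gives $u^2\leq-\eta\log P(F>E[F]+u)$. The other tail is symmetric.
\end{proof}

\section{Proofs}
We denote the realised profile by $Y$. A \emph{test} is a function $f\colon[k]^n\to[0,1]$ that is constant on $G$-orbits. Let
\[
\lambda(G,\delta)=\max\big(E[f(a^\delta)]-E[f(b^\delta)]\big),
\]
where $f$ is a test and $a,b$ differ in one coordinate. For $G=\Sym(n)$ this is the Lipschitz constant $\lambda(n+1,k,\delta)$ of~\cite{pss}. It is non-increasing in $\delta$, because a larger perturbation is a smaller perturbation of a random profile.

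Let $U_i(y)$ be the expected payoff of player $i$ given $Y_i=y$. Changing her intention from $y$ to $y'$ is a deviation that gains $(1-\delta)(U_i(y')-U_i(y))$. The game that pays 1 for action 1 and 0 for all other actions shows that every feasible pair satisfies
\begin{equation}\label{eq:cost}
\epsilon\geq\delta/2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
The theorem follows from two lemmas. The first turns an influential player into a game of matching pennies, played between her and a set of other players.

\begin{lem}\label{lem:game}
If $(\epsilon,\delta)$ is feasible and $\delta\leq\frac12$, then $\epsilon\geq\lambda(G,\delta)/1024$.
\end{lem}
\begin{proof}
Put $\tau=\lambda(G,\delta)/64$. Suppose that $\lambda(G,\delta)$ is attained by changing the intention of player $j$ while the others intend $e^0$. For a profile $e$ of the others, let $Q^y_e$ be the law of the orbit of $Y$ given $Y_j=y$. Let $Q_{x,e}$ be its law when $j$ intends $x$. Define
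\[
D(e)=\max_y d_{TV}(Q^y_e,Q^y_{e^0}).
\]
By convexity, $d_{TV}(Q_{x,e},Q_{x,e^0})\leq D(e)$ for every $x$.

The expected fraction of players who play 1 differs by at least $\frac14$ between $e\equiv1$ and $e\equiv2$. So some $e$ has $D(e)\geq\frac18\geq\tau$. Let $I$ be a smallest set of players such that some $e$ that agrees with $e^0$ outside $I$ has $D(e)\geq\tau$. Among the profiles that agree with $e^0$ outside $I$, let $e^1$ maximise $D$, and let $y$ attain the maximum in $D(e^1)$.

We claim that, possibly after redefining $I$, $e^0$ and $e^1$, the two profiles differ exactly on $I$ and the following hold.
\begin{enumerate}
\item[(i)] $d_{TV}(Q^y_{e^0},Q^y_{e^1})\geq\tau/2$.
\item[(ii)] There are an action $y'\neq y$, a test $f$ and $\theta\in[0,1]$ with this property. If $i\in I$ and the players outside $I\cup\{j\}$ follow $e^0$, then $E[f\mid Y_i=e^1_i]$ is at least $\theta+\tau$ when $j$ intends $y$, and at most $\theta-\tau$ when $j$ intends $y'$.
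\end{enumerate}

Suppose first that $D(e^1)\leq2\tau$. The profiles differ on all of $I$ by minimality, and (i) is immediate. The laws $Q_{x,e^0}$ have diameter $64\tau$, so some $Q_{y',e^0}$ is at distance at least $32\tau$ from $Q_{y,e^0}$. Let $f$ attain this distance, with the larger expectation at $y$, and let $\theta$ be the midpoint of the two expectations. Changing intentions within $I$ moves these expectations by at most $2\tau$. A point mass on $[k]$ is an affine combination of the $k$ perturbed actions, with coefficients of total absolute value at most $(1+\delta)/(1-\delta)\leq3$. So changing intentions within $I$ and conditioning on $Y_i$ moves the expectations by at most $6\tau$. This proves (ii).

Suppose next that $D(e^1)>2\tau$. Pick $i\in I$, and obtain $e'$ from $e^1$ by resetting coordinate $i$ to $e^0_i$. By minimality $D(e')<\tau$, so the laws $Q_{x,e'}$ have diameter at least $62\tau$. By convexity the same is true conditionally on $Y_i=z$, for some action $z$. Choose $y'$ whose conditional law is at distance at least $31\tau$ from that of $y$, and choose $f$ and $\theta$ as before. Since $d_{TV}(Q^y_{e^1},Q^y_{e'})>\tau$, there is an action $z'$ such that changing the intention of $i$ from $z$ to $z'$ moves $Q^y$ by at least $\tau/2$. Redefine $I=\{i\}$, and let $e^1$ and $e^0$ be $e'$ with coordinate $i$ set to $z$ and $z'$ respectively. The claim follows.

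By (i), there are a test $h$ and $\theta'\in[0,1]$ such that $E[h\mid Y_j=y]$ is at least $\theta'+\tau/4$ under $e^0$, and at most $\theta'-\tau/4$ under $e^1$. Define a $G$-anonymous game as follows, with payoff 0 for every action not listed.
\begin{itemize}
\item Player $j$ gets $(1+h)/2$ for $y$ and $(1+\theta')/2$ for $y'$.
\item Player $i\in I$ gets $(1+f)/2$ for $e^1_i$ and $(1+\theta)/2$ for $e^0_i$.
\item Any other player $i$ gets 1 for $e^0_i$.
\end{itemize}
Suppose that $a^\delta$ is an $\epsilon$-Nash equilibrium with $\epsilon<\tau/16$. Then everyone intends a listed action. If $a_j=y$, then (ii) forces $a_{-j}=e^1$, and $j$ gains at least $\tau/16$ by switching to $y'$. If $a_j=y'$, then $a_{-j}=e^0$, and $j$ gains as much by switching to $y$. Both are contradictions.
\end{proof}

The second lemma says that small influence can only come from crowds.

\begin{lem}\label{lem:crowd}
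There is an absolute constant $\delta_0\in(0,\frac12)$ with the following property. If $\delta\leq\delta_0$ and $\lambda(G,\delta)<\delta/100$, then every player belongs to an $(m,t)$-crowd such that
\[
m\geq(240\delta)^{-(t+2)}\qquad\text{and}\qquad m\geq4t+3.
\]
Moreover, $G$ has a block of size at least $m$ whose stabiliser permutes the teams of this crowd.
\end{lem}

We prepare the proof with a construction and a claim. The numbers $M$ below exceed $\delta^{-3}$, and we freely use inequalities that hold for all sufficiently small $\delta$ and large $M$. They determine $\delta_0$, and none of them depends on $n$, $k$ or $G$.

\paragraph{Levels.}
Fix a player $j$ and a maximal chain of subgroups $G=H_0>H_1>\cdots$ that ends at the stabiliser of $j$. The set $B_l=H_lj$ is a block of $G$ with stabiliser $H_l$. Let $b_l=|B_l|$, so that $b_l\leq b_{l-1}/2$. When discussing \emph{level} $l$ we abbreviate
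\[
H=H_{l-1},\qquad M=b_{l-1},\qquad b=b_l,\qquad m=M/b.
\]
Let $\varphi\colon H\to\Sym(m)$ be the action on the translates of $B_l$ inside $B_{l-1}$, with $B_l$ numbered 1. This action is primitive, and it makes $B_{l-1}$ a fibration.

We classify the levels with $M>\delta^{-3}$.
\begin{itemize}
\item If $b>\log M$, assign to the level the fibration $B_{l-1}$.
\item If $b\leq\log M$ and there is a frame, fix one and call the level \emph{rigid}.
\item If $b\leq\log M$ and there is no frame, then $\varphi(H)$ is giant, since otherwise $B_{l-1}$ would be a frame. Assign to the level the fibration of Lemma~\ref{lem:giant}.
\end{itemize}
A level that is not rigid now has fibres $T_1,\ldots,T_m$ of some size $t\geq b$. Call it
\[
\text{\emph{narrow} if } t<M^{0.99},\quad
\text{\emph{medium} if } M^{0.99}\leq t<m^{99},\quad
\text{\emph{wide} if } t\geq m^{99}.
\]
A wide level has $t\geq M^{0.99}$, because $M\leq mt$. A medium level has $b\leq\log M$, because for $t=b$ the conditions $t\geq M^{0.99}$ and $t\geq m^{99}$ are equivalent. A narrow level is \emph{terminal} if
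\[
t\leq\delta^{-0.1}\qquad\text{or}\qquad m>(120\delta)^{-t}.
\]
Let $L\geq0$ be the first index such that $b_L\leq\delta^{-3}$ or level $L+1$ is terminal.

\paragraph{Markings.}
We define three functions on the players, using only the levels $1,\ldots,L$. Let $F$ be the sum modulo 2 of the indicators of the sets $T_1$ of the narrow levels. Let $S$ be the corresponding sum for the medium levels. Both take values in $\{0,1\}$. Let $w$ be the sum of the following independent random functions.
\begin{itemize}
\item A wide level contributes $t^{-0.4}V\mathbf 1_{T_1}$, where $V$ is uniform in $[0,1]$.
\item Consider a rigid level with frame $\Delta$ and cells $C_1,\ldots,C_d$. For each $H$-translate $\Delta'$ of $\Delta$, fix $z_{\Delta'}\in H$ with $z_{\Delta'}\Delta=\Delta'$ and $\varphi(z_{\Delta'})1=1$. This is possible because $\varphi(H_\Delta)$ is transitive. Draw independent uniform signs $\xi_1,\ldots,\xi_d$. The level contributes $\delta d^{-0.01}\xi_c$ on each set $z_{\Delta'}C_c$, and 0 elsewhere.
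\end{itemize}
Since $\delta>M^{-1/3}$, and $d\geq M/\log M$ at rigid levels, each contribution is at most $\delta M^{-0.009}$ in absolute value. The values of $M$ grow at least geometrically, so $|w|\leq\delta/10$. Define
\[
p=\delta+(1-4\delta)F+\delta S+w.
\]
Let each player $x$, independently, intend action 1 with probability $p(x)$ and action 2 otherwise, and then tremble as usual. We have $\delta/2\leq p\leq1-\delta/2$ and
\[
P(Y_x=1)=\delta/k+(1-\delta)p(x).
\]
The action \emph{prescribed by $F$} to $x$ is 1 if $F(x)=1$, and 2 otherwise. A player makes a \emph{mistake} if she does not play it. This has probability at most $5\delta$.

For a function $\Psi_l\colon[k]^n\to[m]$, let
\[
e_l(p)=P\big(\Psi_l(\sigma Y)\neq\varphi(\sigma)1\big),
\]
where $\sigma$ is uniform in $H_{l-1}$ and independent of $Y$. This is the probability that an observer of $\sigma Y$ fails to find where $B_l$ has been moved.

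\begin{claim}\label{claim:decode}
One can fix a realisation of $w$ and choose $\Psi_1,\ldots,\Psi_L$ so that
\[
\sum_{l=1}^Le_l(p)\leq\eta:=\exp\big(-(b_L+1/\delta)^{0.05}\big).
\]
\end{claim}
\begin{proof}
The $b_l$ are distinct integers, so it suffices to obtain
\begin{equation}\label{eq:level}
e_l(p)\leq\exp\big(-(b_l+1/\delta)^{0.06}\big)
\end{equation}
for each $l$. Since $M\geq b+1/\delta$, a bound of $\exp(-M^{0.06})$ is enough.

Let $F^+$ and $S^+$ be defined like $F$ and $S$, using only the levels before $l$. They are $H$-invariant, because the set $T_1$ of level $l'$ is $H_{l'}$-invariant. The sets $T_1$ of the narrow levels after $l$ have total size at most
\begin{equation}\label{eq:later}
\sum_{l<l'\leq L}b_{l'-1}^{0.99}\leq2\delta^{0.03}b.
\end{equation}

At a level that is not rigid, we give each fibre a score, in such a way that the score of $\sigma T_r$ in $\sigma Y$ equals the score of $T_r$ in $Y$. It then suffices to recognise $T_1$ from the scores in $Y$.

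\emph{Narrow levels.} The score of a fibre is the number of its members who do not play the action prescribed by $F^+$. Select a fibre with the highest score. Put $\zeta=2\delta^{0.03}$. If there are no mistakes, then by~\eqref{eq:later} $T_1$ leads every other fibre by at least $(1-\zeta)t$. So $T_r$ can catch up only if there are that many mistakes in $T_1\cup T_r$. This has probability at most
\[
4^t(5\delta)^{(1-\zeta)t}\leq(40\delta)^t.
\]
The level is not terminal, so $e_l(p)\leq m(40\delta)^t\leq3^{-t}$ and $t\geq\max\{b,\delta^{-0.1}\}$. This gives~\eqref{eq:level} for every $w$.

\emph{Medium levels.} Let $\chi=1-2S^+$. The score of a fibre is the average of $\chi(x)\mathbf 1\{Y_x=1\}$ over its members. Select a fibre with the highest score. Let $p^+=\delta+(1-4\delta)F^++\delta S^+$. Outside the sets $T_1$ of the later narrow and medium levels,
\[
\chi\cdot(p-p^+)=\delta\mathbf 1_{T_1}+\chi w,
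\]
and on those sets the two sides differ by at most 1. Their total size is at most $2b^{99}\leq2(\log M)^{99}\leq\delta t/20$. Any $H$-invariant function has the same average on all fibres. Hence the expected score of $T_1$ exceeds that of every other fibre by at least $0.7\delta(1-\delta)\geq\delta/2$. Since $\delta^2t\geq M^{0.32}$, Hoeffding's inequality gives, for every $w$,
\[
e_l(p)\leq2m\exp(-\delta^2t/8)\leq\exp(-M^{0.06}).
\]

\emph{Wide levels.} Let $\bar p_r$ be the average of $p$ over $T_r$. The variable $V$ of this level affects only $\bar p_1$. Therefore
\[
|\bar p_1-\bar p_r|\geq t^{-0.45}\quad\text{for all }r\neq1,
\]
except on a set of realisations of $w$ of probability at most $2mt^{-0.05}\leq2M^{-0.03}$. The score of a fibre is its frequency of action 1. Select the fibre whose score is closest to $\delta/k+(1-\delta)\bar p_1$. Outside the exceptional set, Hoeffding's inequality gives
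\[
e_l(p)\leq2m\exp(-t^{0.1}/8)\leq\exp(-M^{0.06}).
\]

\emph{Rigid levels.} Let $v(C)$ be the frequency of action 1 in $\sigma Y$ on a cell $C$. Choose $\hat\gamma\in\Gamma$ to maximise $\sum_c\xi_cv(\hat\gamma C_c)$, and output $\varphi(\hat\gamma)1$. This is well defined because $\varphi|_{H_\Delta}$ factors through $\Gamma$.

Condition on $\sigma$ and on the contributions of the other levels to $w$. Let $\Delta'=\sigma^{-1}\Delta$ and $h=\sigma z_{\Delta'}$. Then $h\in H_\Delta$ and $\varphi(h)1=\varphi(\sigma)1$. The number $y_c=v(hC_c)$ is the frequency of action 1 in $Y$ on $z_{\Delta'}C_c$. The output is correct if the image of $h$ in $\Gamma$ is the unique maximiser. This happens if, for every non-identity $\gamma\in\Gamma$,
\[
\sum_{c:\,\gamma c\neq c}X_c>0,\qquad\text{where }X_c=\xi_c(y_c-y_{\gamma c}).
\]

Fix $\gamma$, and suppose that it moves $s$ cells. We have $\delta\geq d^{-0.34}$, and $s\geq d^{0.49}$ by Lemma~\ref{lem:support}. The pairs $(\xi_c,y_c)$ are independent. So each of the $s$ terms satisfies $|X_c|\leq1$ and
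\[
E[X_c]=\theta:=(1-\delta)\delta d^{-0.01}.
\]
The function $F^+$ is constant on $\Delta'$, and by~\eqref{eq:later} it differs from $F$ at no more than $\log M$ players. Hence $E[X_c^2]\leq E|y_c-y_{\gamma c}|\leq10\delta$ for all but $2\log M$ terms, and $\sum_cE[X_c^2]\leq11\delta s$.

The pairs $\{c,\gamma c\}$ are the edges of disjoint cycles. They can be split into three classes of disjoint edges, and the terms within a class are independent. Put $u=\theta/(66\delta)\leq\frac13$. By H\"older's inequality, and since $e^x\leq1+x+x^2$ for $|x|\leq1$,
\begin{align*}
P\Big(\sum_cX_c\leq0\Big)&\leq\prod_c\big(E[e^{-3uX_c}]\big)^{1/3}
\leq\exp(-u\theta s+33u^2\delta s)\\
&=\exp\Big(-\frac{\theta^2s}{132\delta}\Big)\leq\exp\Big(-\frac{sd^{-0.36}}{528}\Big).
\end{align*}
Summing over $\gamma$ by Lemma~\ref{lem:support} shows that the average of $e_l(p)$ over $w$ is at most $\exp(-d^{0.12})$. By Markov's inequality, $e_l(p)\leq\exp(-M^{0.06})$ except on a set of realisations of $w$ of probability at most $1/M$.

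The exceptional sets of all the wide and rigid levels have total probability less than 1. Any $w$ outside them will do.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
Fix $p$ and $\Psi_1,\ldots,\Psi_L$ as in Claim~\ref{claim:decode}. Obtain $p'$ and $p''$ from $p$ by giving pure intentions, 1 or 2, to the same set of $u$ players. Each of them arises from $p$ by conditioning on an event of probability at least $(\delta/2)^u$. So $e_l(p')$ and $e_l(p'')$ are at most $(2/\delta)^ue_l(p)$.

An observer who holds $Z=\sigma Y$, with $\sigma$ uniform in $H_{l-1}$, can apply to it a uniformly random $\sigma'\in H_{l-1}$ such that $\varphi(\sigma')\Psi_l(Z)=1$. If she used $\varphi(\sigma)1$ in place of $\Psi_l(Z)$, then $\sigma'\sigma$ would be uniform in $H_l$ and independent of $Y$. Thus she passes from a random $H_{l-1}$-translate of $Y$ to a random $H_l$-translate, with error at most $e_l$ in total variation. She can produce a random $G$-translate from the orbit of $Y$, and the laws of this orbit under $p'$ and $p''$ are within $u\lambda(G,\delta)$ of each other. It follows that every $H_L$-invariant statistic, with laws $R'$ and $R''$ under $p'$ and $p''$, satisfies
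\begin{equation}\label{eq:descent}
u\,\lambda(G,\delta)\geq d_{TV}(R',R'')-2(2/\delta)^u\eta.
\end{equation}

Suppose that $b_L\leq\delta^{-3}$. Let $j$ intend 1 under $p'$ and 2 under $p''$, and count the members of $B_L$ who play 1. The members other than $j$ contribute a variance of at most $5\delta b_L\leq5\delta^{-2}$. By Lemma~\ref{lem:anti} and~\eqref{eq:descent},
\[
\lambda(G,\delta)\geq\delta/20-4\eta/\delta\geq\delta/40,
\]
contrary to the hypothesis.

So level $L+1$ is terminal. From now on $M=b_L$, $m$ and $t$ refer to this level. Both alternatives in the definition of a terminal level give $t\leq M^{1/30}$. The function $F$ is $H_L$-invariant. On $T_1$, put $p'=1-F$ and $p''=F$. Count the fibres in which every member makes a mistake. The fibre $T_1$ is counted with probability at least $(1-\delta)^t$ under $p'$, and at most $\delta^t$ under $p''$. Every other fibre is counted with probability at most $(5\delta)^t$, independently. By Lemma~\ref{lem:anti},
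\[
d_{TV}(R',R'')\geq\frac{(1-\delta)^t}{14\max\{1,\sqrt{m(5\delta)^t}\}}.
\]
The right-hand side is at least $\exp(-M^{0.04})$, while the error term in~\eqref{eq:descent} is at most $2\exp(M^{0.04}-M^{0.05})$. Therefore
\begin{equation}\label{eq:terminal}
\frac{\delta}{100}>\lambda(G,\delta)\geq\frac{(1-\delta)^t}{28t\max\{1,\sqrt{m(5\delta)^t}\}}.
\end{equation}

If $t\leq\delta^{-0.1}$, then $(1-\delta)^t\geq\frac12$, and~\eqref{eq:terminal} forces $m(5\delta)^t\geq(t\delta)^{-2}$. Hence $m\geq(20\delta)^{-t}\delta^{-2}$. If $t>\delta^{-0.1}$, then $2^t\geq\delta^{-2}$, and as the level is terminal,
\[
m>(120\delta)^{-t}\geq(240\delta)^{-t}\delta^{-2}.
\]
In both cases $m\geq(240\delta)^{-(t+2)}$. In particular, $m\geq4t+3$ and $b_{L+1}\leq t<\log M$. The fibration of level $L+1$ is therefore the one given by Lemma~\ref{lem:giant}, and it is a crowd. It contains $B_L$, and hence $j$. The required block is $B_L$.
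\end{proof}

It remains to make the crowds disjoint.
\begin{claim}\label{claim:partition}
Under the hypotheses of Lemma~\ref{lem:crowd}, $\kappa(G)\leq240\delta$.
\end{claim}
\begin{proof}
Let $X$ be an $(m,t)$-crowd given by Lemma~\ref{lem:crowd}, with its block $B$. Let $A$ be any $(m',t')$-crowd with $m'\geq5$ and $t'\leq t$. We show that $A\setminus X$ is empty, or is a crowd with $m'$ teams and at most $t'$ roles.

Let $G_A\cong\Alt(m')$ be the group of even row permutations of $A$. It is generated by the 3-cycles of rows. Each of these moves $3t'<|B|$ players, so it fixes a point of $B$ and therefore stabilises $B$. Hence $G_A$ permutes the teams of $X$.

If this action is nontrivial, it is faithful, since $G_A$ is simple. Every 3-cycle of rows then moves at least three teams of $X$, which contain at least $3t'$ players. So its support lies in $X$, and $A\subseteq X$.

If the action is trivial, each role of $A$ lies outside $X$ or inside one team of $X$. At most $t$ teams of $X$ meet $A$, so some even row permutation $\pi$ of $X$ moves all of them to teams that do not meet $A$. For $\alpha,\beta\in G_A$, the commutator of $\alpha$ and $\pi\beta\pi^{-1}$ is trivial on $X$, and outside $X$ it agrees with the commutator of $\alpha$ and $\beta$. Since $G_A$ is perfect, the roles of $A$ outside $X$, if there are any, form a crowd.

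Now list the crowds of all the players in non-increasing order of team size, and remove from each crowd all its predecessors, one at a time. The nonempty remainders partition $[n]$ into crowds. Removing roles does not increase $m^{-1/(t+2)}$.
\end{proof}

To prove Theorem~\ref{thm:lower}, let $(\epsilon,\delta)$ be feasible and put $\delta'=2^{17}\epsilon$. If $\delta'>\delta_0$, then $\epsilon\geq2^{-17}\delta_0\kappa(G)$. Otherwise $\delta\leq\delta'\leq\delta_0$ by~\eqref{eq:cost}, and Lemma~\ref{lem:game} gives
\[
\lambda(G,\delta')\leq\lambda(G,\delta)\leq1024\epsilon<\delta'/100.
\]
By Claim~\ref{claim:partition}, $\kappa(G)\leq240\cdot2^{17}\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
In an $(m,t)$-crowd, the actions of a team form one of $K=k^t$ \emph{patterns}. For a profile $a$ of the crowd, the \emph{histogram} $N(a)\in\mathbb Z^K$ counts the teams with each pattern. The next lemma is a Hellinger counterpart of the random walk estimate in~\cite{pss}. Conditioning on the teams that tremble entirely is the blanket argument of Balle et al.~\cite{bbgn}.

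\begin{lem}\label{lem:team}
If two profiles $a,b$ of an $(m,t)$-crowd differ in one team only, then
\[
d_H\big(N(a^\delta),N(b^\delta)\big)^2\leq\frac{K}{m\delta^t}.
\]
\end{lem}
\begin{proof}
Condition on the set of other teams in which all members tremble. Its size $B$ is $\mathrm{Binomial}(m-1,\delta^t)$. Condition also on the realised patterns of the remaining teams, including the patterns $y,y'$ of the distinguished team under $a,b$. We may assume that $y\neq y'$.

Let $\mu$ be the law of the histogram of $B+1$ uniform patterns. The histogram of $y$ together with $B$ uniform patterns equals $h$ with probability $Kh_y\mu(h)/(B+1)$. By~\eqref{eq:hellin} below, which is an instance of~\eqref{eq:hellinger}, the conditional squared distance satisfies
\begin{equation}\label{eq:hellin}
d_H^2\leq\frac K{B+1}E_\mu\left[\frac{(h_y-h_{y'})^2}{h_y+h_{y'}}\right]\leq\frac K{B+1},
\end{equation}
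where $0/0=0$. The last step holds because, given $h_y+h_{y'}$, the difference is a sum of that many independent uniform signs. Joint convexity and $E[1/(B+1)]\leq1/(m\delta^t)$ complete the proof.
\end{proof}

Let $\delta$ be the maximum in the statement of the theorem. We may assume that $\delta<1$. Every crowd in the partition satisfies
\begin{equation}\label{eq:choice}
\frac K{m\delta^t}\leq\frac{\delta^2}{K^2\ell}.
\end{equation}
In particular $m>K$, so in every profile two teams have the same pattern. Even row permutations therefore connect any two profiles of the crowd that have the same histogram. Hence every test is a function of the $s$ histograms, and $\lambda(G,\delta)\leq\delta$ by Lemma~\ref{lem:team}.

Fix a $G$-anonymous game $g$. For a player $i$ and an action $y$, choose a test $f_{i,y}$ that agrees with $g_i$ on the profiles in which $i$ plays $y$. Put $F_{i,y}(a)=E[f_{i,y}(a^\delta)]$. Changing the intention of $i$ to $y$ costs at most $\lambda(G,\delta)$, and conditioning on $Y_i=y$ costs at most $\delta$. So at the profile $a^\delta$,
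\begin{equation}\label{eq:own}
|U_i(y)-F_{i,y}(a)|\leq2\delta.
\end{equation}

We next round mixed profiles to random pure profiles in a continuous way. Let $x$ be a mixed profile. Within one crowd, let $x(a)$ be the product probability of $a$, and let $z=\sum_ax(a)N(a)$. Choose the profile of the crowd with probability proportional to
\[
x(a)\max\{0,\,2-\|N(a)-z\|_\infty\}.
\]
Some weight is positive, by a flow argument of the kind used in~\cite{dp}. Indeed, $x$ assigns teams fractionally to patterns, and the total at each pattern $y$ is between $\lfloor z_y\rfloor$ and $\lceil z_y\rceil$. By the integrality of flows, some integral assignment within the support of $x$ obeys the same bounds. Round the crowds independently, and call the resulting law $\pi_x$. It depends continuously on $x$, and it uses only actions in the support of $x$.

By Kakutani's theorem there is an $x$ such that every action in the support of $x_i$ maximises $E_{\pi_x}[F_{i,y}]$ over $y$, for every $i$.

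Consider two profiles of one crowd that have positive weight. Their histograms are within $4K$ in $\ell_1$, so after reordering the teams they differ in at most $2K$ teams. By Lemma~\ref{lem:team}, \eqref{eq:choice} and the triangle inequality, the laws of their realised histograms satisfy $d_H^2\leq4\delta^2/\ell$.

If $\ell=s$, subadditivity and~\eqref{eq:hellinger} show that each $F_{i,y}$ varies by at most $2\delta$ on the support of $\pi_x$. If $\ell=\log(nk)$, Lemma~\ref{lem:conc} shows that each $F_{i,y}$ is more than $3\delta$ away from its mean with probability at most $2(nk)^{-9/4}<1/(nk)$. In both cases there is a profile $a$ in the support of $\pi_x$ at which all $nk$ functions are within $3\delta$ of their means.

By~\eqref{eq:own} and the choice of $x$, we have $U_i(y)-U_i(a_i)\leq10\delta$ for all $i$ and $y$. A player's own tremble costs her at most $\delta$ more, so $a^\delta$ is an $11\delta$-Nash equilibrium. The last assertion of the theorem follows because $k^{3t/(t+2)}\leq k^3$ and $\ell^{1/(t+2)}\leq\ell^{1/3}$. \qed

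\subsection{Proof of Theorem~\ref{thm:tight}}
In (a), an element of order 3 moves at least $3t$ players, and $G$ has no subgroup isomorphic to $\Alt(m')$ with $m'>m$. So every crowd has at least $t$ roles and at most $m$ teams, and $\kappa(G)=m^{-1/(t+2)}$. Apply Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper} with $s=1$.

In (b), $\kappa(G)\leq m^{-1/3}$, and by Theorem~\ref{thm:lower} we may assume that $m$ is large. Let $d=\lfloor\frac12\log_2m\rfloor$ and $\delta_1=(d/m)^{1/3}$. It suffices to show that no pair with $\epsilon<\delta_1/640$ is feasible. By~\eqref{eq:cost} we may assume that $\delta\leq\delta_1\leq\frac14$.

Choose a \emph{leader} in each of $d$ of the $m$ sets. To each $z\in\{1,2\}^d$ assign another set, called \emph{detector} $z$. Players who are neither leaders nor members of detectors get 1 for action 2. Actions not mentioned pay 0, so in an $\epsilon$-Nash equilibrium nobody intends them.

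Let $N_u$ be the number of players who play 1 in the set of leader $u$, and let
\[
S_z=\sum_{u:\,z_u=1}N_u-\sum_{u:\,z_u=2}N_u.
\]
Let $\mu_z$ be the mean of $S_z$ when the leaders intend $z$. Put $v=d/\delta_1$, so that $\Var(S_z)\leq\delta md\leq v^2$. Let $h_z$ be the test obtained by truncating $\frac12+(S_z-\mu_z)/(10v)$ to $[0,1]$.

Whatever the leaders intend, and even given that one of them does not tremble, the mean of $S_z$ is within $d\leq v$ of $\mu_z$. So $|S_z-\mu_z|\leq3v$ with probability at least $\frac34$. A leader who switches away from $z_u$ lowers $S_z$ by one unless she trembles, and so she lowers $E[h_z]$ by at least $1/(20v)$. If at least $d/4$ leaders disagree with $z$, the total decrease is at least $\delta_1/80$.

Let $\theta_z$ be $\delta_1/160$ less than the value of $E[h_z]$ when the leaders intend $z$. A member of detector $z$ gets $(1+h_z)/2$ for action 1 and $(1+\theta_z)/2$ for action 2. A detector \emph{fires} if most of its members play 1. For $y\in\{1,2\}$, leader $u$ gets $(1+q_{u,y})/2$ for action $y$. Here $q_{u,y}$ is the fraction of the firing detectors $z$ that have $z_u\neq y$, or $\frac12$ if none fires. This game is $G$-anonymous.

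Suppose that the leaders intend $z^*$ in an $\epsilon$-Nash equilibrium. Then all members of detector $z^*$ intend 1, and all members of the detectors at Hamming distance at least $d/4$ from $z^*$ intend 2. With probability at least $1-2^de^{-m/8}$, the former fires and none of the latter does. So the average of $E[q_{u,z^*_u}]$ over $u$ is at most $\frac13$. Since $q_{u,1}+q_{u,2}=1$, some leader gains at least $\frac18$ by switching, which is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:order}}
If $\kappa(G)<1$, take a partition that attains it. The even row permutations of the different crowds generate a direct product, so
\[
|G|\geq\prod_c\frac{m_c!}2\geq\prod_c\Big(\frac{m_c^{1/t_c}}4\Big)^{m_ct_c}\geq\big(4\kappa(G)\big)^{-n}.
\]
Hence $\kappa(G)\geq\frac14|G|^{-1/n}$, which also holds when $\kappa(G)=1$. Theorem~\ref{thm:lower} gives the first assertion.

For the second we may assume that $n$ is large. Let $t=\lceil\log n/\log r\rceil$. Choose $m_2\equiv n\pmod t$ in the interval $[n/(4t),n/(4t)+t]$. Then $n=m_1t+m_2(t+1)$ for an integer $m_1\geq n/(4t)$. Let $G=\Sym(m_1)\times\Sym(m_2)$ permute the rows of an $m_1\times t$ array and of an $m_2\times(t+1)$ array. We have $|G|\leq n^{n/t}\leq r^n$. By Theorem~\ref{thm:upper} with $s=2$,
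\[
\epsilon(G,k)\leq11k^3(8t/n)^{1/(t+3)}=\mathcal O\big(k^3n^{-1/(t+3)}\big).
\]
Finally,
\[
\frac{\log n}{t+3}\geq\frac{\log r}{1+4\log r/\log n}\geq\log r-\frac{4(\log r)^2}{\log n}\geq\log r-4,
\]
so $\epsilon(G,k)=\mathcal O(k^3/r)$. \qed

\end{document}
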